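\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\mgeq}{\succcurlyeq}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\diag}{diag}

\title{Linear convergence of adjoint free random descent\\ by Bessel's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

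\begin{document}
\maketitle

\begin{abstract}
Random descent minimizes a least squares functional by exact linesearch along
random directions and never applies the adjoint. Lorenz, Schneppe and Tondji
proved its linear convergence by comparing it with a suitably tuned stochastic
gradient method. We give a direct proof. Their moment assumption says that $d$
particular random vectors are orthogonal and have the same length. The entries
of the gradient turn out to be the Fourier coefficients, with respect to these
vectors, of the change of the gradient during one step. The descent estimate is
then Bessel's inequality. The proof uses no auxiliary method, no trial step and
no formula for the stepsize. It yields the same constants and covers rank
deficient and inconsistent problems. The same argument also gives rates adapted
to normal, spherical, Rademacher and coordinate directions.
\end{abstract}

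\noindent\textbf{Key words.} random descent, least squares problems, exact
linesearch, Bessel's inequality

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F20, 68W20

\section{Introduction}

\subsection{Problem statement}

Let $A\colon\RR^d\to\RR^m$ be a nonzero linear map and let $b\in\RR^m$. We study
the problem
\begin{equation}\label{eq:ls}
  \min_{v\in\RR^d}\tfrac12\norm{Av-b}^2
\end{equation}
in the setting of Lorenz, Schneppe and Tondji~\cite{LST}:
\begin{itemize}
\item The product $Av$ can be computed for any given $v$.
\item Neither products with $A^T$ nor the norm of $A$ are available.
\item Only a few vectors fit into memory.
\end{itemize}
Shape and rank of $A$ are arbitrary, and $Av=b$ need not be solvable.
Algorithm~\ref{alg:rd} respects these restrictions.

\begin{algorithm}[ht]
\caption{Random descent}\label{alg:rd}
\begin{algorithmic}
\STATE set $v^0=0$
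\FOR{$k=0,1,2,\dots$}
\STATE draw $x\in\RR^d$ from a fixed distribution, independently of earlier draws
\STATE let $v^{k+1}$ minimize $\norm{Av-b}$ on the line $v^k+\RR x$
       (take $v^{k+1}=v^k$ if $Ax=0$)
\ENDFOR
\end{algorithmic}
\end{algorithm}

The main theorem of~\cite{LST}, Theorem~3.12 there,\footnote{Numbers of
statements and equations in cited papers refer to the arXiv versions.} gives a
sublinear rate for this method for every $A$ and a linear rate for surjective
$A$. Our aim is to prove it with as few ingredients as possible. The starting
point is that the gradient of~\eqref{eq:ls} can be read off from the step which
the method actually takes.

\begin{lemma}\label{lem:step}
Fix $v\in\RR^d$, let $v^+$ minimize $\norm{A\,\cdot-b}$ on the random line
$v+\RR x$, and put $s=Av-Av^+$. Then
\begin{equation}\label{eq:pyth}
  \norm{s}^2=\norm{Av-b}^2-\norm{Av^+-b}^2 .
\end{equation}
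If $\EE(xx^T)=I_d$, then the gradient $g=A^T(Av-b)$ has the entries
\begin{equation}\label{eq:coeff}
  g_i=\EE\scp{A^Ts}{x_i\,x},\qquad i=1,\dots,d .
\end{equation}
\end{lemma}

\begin{proof}
The new residual $Av^+-b$ is the point of the line $Av-b+\RR Ax$ closest to the
origin, so it is orthogonal to $Ax$. Since $Av-b=s+(Av^+-b)$ and $s$ is a
multiple of $Ax$, Pythagoras' theorem gives~\eqref{eq:pyth}. The same
orthogonality gives $\scp{g}{x}=\scp{A^Ts}{x}$. Multiplying by $x_i$ and taking
expectations gives~\eqref{eq:coeff}.
\end{proof}

Thus the entries of the gradient are the Fourier coefficients of $A^Ts$ with
respect to the random vectors $x_1x,\dots,x_dx$. Under the assumption
of~\cite{LST} these vectors are orthogonal. Bessel's inequality then bounds the
gradient in terms of the step, and by~\eqref{eq:pyth} this is a descent
estimate.

\subsection{Related work}

Algorithm~\ref{alg:rd} is a projection method for the residual. The use of
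Pythagoras' theorem as in~\eqref{eq:pyth} is standard for such methods, see
Strohmer and Vershynin~\cite{SV}, Leventhal and Lewis~\cite{LL}, and Gower and
Richt\'arik~\cite{GR}. It expresses the rate through the matrix
\begin{equation}\label{eq:M}
  M=\EE\Big(\frac{xx^T}{\norm{Ax}^2}\Big),
\end{equation}
as in \cite[Theorem~3.13]{LST} and, for general sketches and inconsistent
systems, in Zeng, Cai, Han and Xie~\cite[Theorem~2.4]{ZCHX}. An explicit rate
then requires an estimate for the expectation of a quotient. For normal
directions, the factor $1-\frac2\pi\lambda_{\min}(A^TA)/\norm{A}_F^2$ is obtained
in this way in~\cite{GR}. Larger sketches are analyzed by Derezi\'nski and
Rebrova~\cite{DR}.

The earlier proofs known to us that use only moments of $x$ compare the
linesearch with a trial step. In~\cite{LST} the trial point is
$v-\tau\scp{Av-b}{Ax}x$. Its expected residual is computed for general $\tau$,
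the parameter is optimized, and the resulting rates (Theorems~3.7--3.9 and
Corollary~3.10 there) are transferred to random descent. The most concise version
of this argument that we know is due to Omiya, Poirion and
Takeda~\cite[Lemma~4.2]{OPT}, who treat smooth convex functions and random
subspaces. Earlier, Stich, M\"uller and G\"artner~\cite[Lemma~5]{SMG} used a
preconditioned trial step and fourth moments of the uniform distribution on the
sphere. For injective $A$, the rate for spherical and normal directions in
Corollary~\ref{cor:examples} below is theirs.

Recovering $g$ as the mean of $\scp{g}{x}x$ is the idea
of~\cite[Lemma~1.1]{LST}, where it serves to construct the trial step. What we
add is to replace $g$ by $A^Ts$ inside this mean and to read the moment
assumption as an orthogonality relation. We have not seen this argument
elsewhere.

\subsection{Contribution}

\begin{itemize}
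\item We prove all assertions of \cite[Theorem~3.12]{LST} under the same
  assumption and with the same constants (Theorem~\ref{thm:main}). The proof
  consists of Lemma~\ref{lem:step} and one application of Bessel's inequality.
  The linear rate is obtained for every $A\ne0$ and every $b$.
  Remark~\ref{rem:compare} compares the proof with the earlier ones.
\item The same lemma gives the refined result \cite[Theorem~3.13]{LST}, with two
  necessary corrections, and one lower bound on $M$ for all isotropic
  distributions with finite fourth moments (Theorem~\ref{thm:refined}). This
  bound replaces the integration in spherical coordinates
  in~\cite[Lemma~3.16]{LST}, improves its result, and needs no rotation
  invariance.
\end{itemize}

\section{Notation and basic results}

We write $\norm{\cdot}$ for the Euclidean and the spectral norm,
$\norm{\cdot}_F$ for the Frobenius norm and $\mleq$ for the Loewner order. As
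in~\cite{LST}, $\sigma_{\min}(A)$ is the smallest \emph{positive} singular value
of $A$. The expectation over the direction in step $k$, given the earlier
directions, is $\EE_k$.

Let $\hat b$ be the orthogonal projection of $b$ onto the range $\rg(A)$ and put
\[
  r^k=Av^k-\hat b,\qquad g^k=A^T(Av^k-b).
\]
Since $r^k\in\rg(A)$ and $b-\hat b\perp\rg(A)$, we have
\begin{equation}\label{eq:basic}
  \norm{Av^k-b}^2=\norm{r^k}^2+\norm{b-\hat b}^2,\qquad
  g^k=A^Tr^k,\qquad
  \norm{g^k}\ge\sigma_{\min}(A)\norm{r^k}.
\end{equation}

The square integrable random vectors of a given dimension form a space $L^2$ with
inner product $\EE\scp{y}{z}$. If $\varphi_1,\dots,\varphi_d\in L^2$ are
orthogonal and $\EE\norm{\varphi_i}^2=c>0$ for all $i$, then \emph{Bessel's
inequality} states that
\begin{equation}\label{eq:bessel}
  \sum_{i=1}^d\big(\EE\scp{y}{\varphi_i}\big)^2\le c\,\EE\norm{y}^2
  \qquad\text{for all }y\in L^2 .
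\end{equation}
Indeed, the left hand side is $c$ times the squared length of the orthogonal
projection of $y$ onto the span of the $\varphi_i$.

\section{Convergence results}

The following hypothesis on the directions is \cite[Assumption~3.1]{LST}.

\begin{assumption}\label{ass}
The random vector $x$ is isotropic, i.e.\ $\EE(xx^T)=I_d$, and there is a number
$c$ with $\EE(xx^T\norm{x}^2)=cI_d$.
\end{assumption}

Entry by entry, the second condition reads
\begin{equation}\label{eq:orth}
  \EE\scp{x_i\,x}{x_j\,x}=c\,\delta_{ij},
\end{equation}
so $x_1x,\dots,x_dx$ are orthogonal in $L^2$ with squared length $c$. Note that
$c\ge\EE x_1^4\ge(\EE x_1^2)^2=1$.

\begin{example}\label{ex:dist}
Four distributions are considered in~\cite{LST}. \emph{Spherical} directions are
uniform on the sphere of radius $\sqrt d$, \emph{Rademacher} directions are
uniform on $\{-1,1\}^d$, and \emph{coordinate} directions are uniform on
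$\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. All three have $c=d$. Standard
\emph{normal} directions have $c=d+2$.
\end{example}

\subsection{Convergence of the residual}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} the iterates of Algorithm~\ref{alg:rd} have the
following properties.
\begin{enumerate}
\item The sequence $\norm{Av^k-b}$ is nonincreasing for every realization, and
  hence in expectation.
\item For all $N\ge1$,
  \[
    \min_{0\le k\le N-1}\EE\norm{A^T(Av^k-b)}^2\le\frac{c\norm{A}^2\norm{b}^2}{N}.
  \]
\item For all $k\ge0$,
  \[
    \EE\norm{Av^k-\hat b}^2\le
    \Big(1-\frac{\sigma_{\min}(A)^2}{c\norm{A}^2}\Big)^k\norm{Av^0-\hat b}^2 .
  \]
\end{enumerate}
\end{theorem}

If $\lambda_{\min}(AA^T)>0$, then $\hat b=b$ and
$\sigma_{\min}(A)^2=\lambda_{\min}(AA^T)$. Hence the theorem contains
\cite[Theorem~3.12]{LST}.

\begin{proof}
Apply Lemma~\ref{lem:step} to step $k$, so that $s=r^k-r^{k+1}$. The first claim
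follows from~\eqref{eq:pyth}. By~\eqref{eq:coeff} and~\eqref{eq:orth}, Bessel's
inequality for $y=A^Ts$ gives
\begin{equation}\label{eq:descent}
  \norm{g^k}^2\le c\,\EE_k\norm{A^Ts}^2\le c\norm{A}^2\,\EE_k\norm{s}^2
  =c\norm{A}^2\big(\norm{r^k}^2-\EE_k\norm{r^{k+1}}^2\big),
\end{equation}
where the equality is~\eqref{eq:pyth} combined with~\eqref{eq:basic}. Now take
full expectations. Summing over $k<N$ and using $\norm{r^0}\le\norm{b}$ gives the
second claim. Inserting $\norm{g^k}\ge\sigma_{\min}(A)\norm{r^k}$ and iterating
gives the third.
\end{proof}

\begin{remark}[Comparison with the trial step argument]\label{rem:compare}
To reach~\eqref{eq:descent}, the proofs in~\cite{LST,OPT} choose a competing
update with a free stepsize, estimate its expected residual, tune the stepsize,
and return to the linesearch by minimality. None of these steps occurs above. In
contrast to proofs based on $M$, we also never divide by $\norm{Ax}^2$, so
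directions in the kernel of $A$ need no attention.

Written economically, the trial step argument also takes only a few lines. For
Theorem~\ref{thm:main} the saving is therefore in constructions and computations
more than in length. What remains is one inequality of Cauchy--Schwarz type, and
the theorem itself contains such an inequality. For $d=m=1$, $A=b=1$ and $k=1$,
its third claim is the second moment inequality $\PP(x\ne0)\ge1/\EE x^4$ for an
arbitrary random variable with $\EE x^2=1$ and $\EE x^4<\infty$.
\end{remark}

\begin{example}[Sharpness]
Let $c\ge d$ and $A=I_d$. Let $x=\sqrt c\,e_j$ with probability $1/c$ for each
$j$, and $x=0$ otherwise. Then Assumption~\ref{ass} holds. The $j$th entry of the
residual stays unchanged until $\sqrt c\,e_j$ is drawn and vanishes from then on.
Thus $\EE\norm{r^k}^2=(1-1/c)^k\norm{r^0}^2$, and the third claim holds with
equality.
\end{example}

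\subsection{Influence of the distribution}

The proof of Theorem~\ref{thm:main} is complete, and we now drop
Assumption~\ref{ass}. To obtain rates adapted to a given distribution, we avoid
the estimate $\norm{A^Ts}\le\norm{A}\norm{s}$ in~\eqref{eq:descent} by
writing~\eqref{eq:coeff} as $g_i=\EE\scp{s}{x_iAx}$. The vectors $x_iAx$ need not
be orthogonal. Their Gram matrix is
\[
  K=\EE\big(xx^T\norm{Ax}^2\big).
\]
We therefore use the well known form of Bessel's inequality for general systems,
a variant of the matrix Cauchy--Schwarz inequality (cf.~\cite{Tri}).

\begin{lemma}\label{lem:gram}
Let $\varphi_1,\dots,\varphi_d\in L^2$ have the Gram matrix $K\mleq C$, where $C$
is positive definite. Let $y\in L^2$ and $g_i=\EE\scp{y}{\varphi_i}$. Then
$\scp{g}{C^{-1}g}\le\EE\norm{y}^2$.
\end{lemma}

\begin{proof}
With $h=C^{-1}g$ we have
\[
  0\le\EE\norm[\Big]{y-\sum_ih_i\varphi_i}^2
  =\EE\norm{y}^2-2\scp{g}{h}+\scp{h}{Kh}
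  \le\EE\norm{y}^2-\scp{g}{C^{-1}g}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:refined}
Consider Algorithm~\ref{alg:rd} in one of the following two situations.
\begin{enumerate}
\item[(a)] $Ax\ne0$ almost surely, the expectation~\eqref{eq:M} exists, and
  $W=M$.
\item[(b)] $x$ is isotropic with finite fourth moments, $C\mgeq K$ is positive
  definite, and $W=C^{-1}$.
\end{enumerate}
Then the following holds.
\begin{enumerate}
\item $\EE_k\norm{Av^{k+1}-b}^2\le\norm{Av^k-b}^2-\scp{g^k}{Wg^k}$, with equality
  in situation~(a).
\item If $\lambda_{\min}(W)>0$, then
  \[
    \min_{0\le k\le N-1}\EE\norm{g^k}^2\le\frac{\norm{b}^2}{\lambda_{\min}(W)N}.
  \]
\item $\EE\norm{r^{k+1}}^2\le(1-\theta)\,\EE\norm{r^k}^2$, where $\theta$ is the
  smallest eigenvalue of $AWA^T$ on $\rg(A)$. Moreover,
  $\theta\ge\lambda_{\min}(W)\sigma_{\min}(A)^2$ and
  $\theta\ge\lambda_{\min}(AWA^T)$.
\item If $x$ and $C$ satisfy the conditions of both (a) and (b), then
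  $M\mgeq C^{-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:pyth}, the expected decrease in step $k$ is $\EE_k\norm{s}^2$. The
vector $s$ is the orthogonal projection of $Av^k-b$ onto $\RR Ax$. In
situation~(a) this means $\norm{s}^2=\scp{g^k}{x}^2/\norm{Ax}^2$, which has the
mean $\scp{g^k}{Mg^k}$. In situation~(b) we use~\eqref{eq:coeff} and
Lemma~\ref{lem:gram} with $y=s$ and $\varphi_i=x_iAx$. This proves the first
claim.

The second claim follows by taking expectations and summing over $k<N$. The third
follows from~\eqref{eq:basic}, since $\scp{g^k}{Wg^k}=\scp{r^k}{AWA^Tr^k}$ with
$r^k\in\rg(A)$, and since $\norm{A^Tr}\ge\sigma_{\min}(A)\norm{r}$ for all
$r\in\rg(A)$.

For the last claim let $g\in\RR^d$ and $y=\scp{g}{x}Ax/\norm{Ax}^2$. Then
$\EE\scp{y}{x_iAx}=g_i$ and $\EE\norm{y}^2=\scp{g}{Mg}$, so Lemma~\ref{lem:gram}
gives $\scp{g}{C^{-1}g}\le\scp{g}{Mg}$.
\end{proof}

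\begin{remark}
Situation~(a) is \cite[Theorem~3.13]{LST} with two corrections.

First, estimate~(3.3) of~\cite{LST} is printed without the expectation, which
cannot be omitted. For $A=I_2$, $b=e_1$ and coordinate directions we have
$\norm{g^0}=\norm{g^1}=\norm{g^2}=1$ with probability $1/4$, whereas the bound
for $N=3$ is $2/3$.

Second, estimate~(3.4) of~\cite{LST}, with the factor
$1-\lambda_{\min}(M)\sigma_{\min}(A)^2$, is printed for $Av^k-b$ instead of
$r^k$. The two agree for consistent systems. For $A=(1,0)^T$ and $b=(0,1)^T$,
however, the factor is $0$ although $\norm{Av-b}\ge1$ for all $v$.

Estimate~(3.5) of~\cite{LST}, with the factor $1-\lambda_{\min}(AMA^T)$, follows
as printed. Either this eigenvalue is $0$ and the estimate is monotonicity, or
$A$ is surjective and $\hat b=b$.
\end{remark}

Unlike $M$, the matrix $K$ is the mean of a polynomial and can be written down
for all distributions in Example~\ref{ex:dist}. Let $a_1,\dots,a_d$ be the
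columns of $A$ and put
\[
  B=\norm{A}_F^2I_d+2A^TA,\qquad D=\diag(\norm{a_1}^2,\dots,\norm{a_d}^2).
\]

\begin{corollary}[Estimates for specific distributions]\label{cor:examples}
Let $\gamma=1$ for Rademacher directions and $\gamma=(d+2)/d$ for spherical or
normal directions. Then
\[
  \EE\norm{r^{k+1}}^2\le
  \Big(1-\frac{\gamma\,\sigma_{\min}(A)^2}{\norm{A}_F^2+2\sigma_{\min}(A)^2}\Big)
  \EE\norm{r^k}^2,
\]
and $M\mgeq\gamma B^{-1}$ whenever $M$ exists. For coordinate directions,
\[
  \EE\norm{r^{k+1}}^2\le
  \Big(1-\frac{\sigma_{\min}(A)^2}{d\max_j\norm{a_j}^2}\Big)\EE\norm{r^k}^2 .
\]
\end{corollary}

\begin{proof}
If the entries of $x$ are independent with mean $0$, variance $1$ and fourth
moment $\eta$, then
\[
  \EE(x_ix_jx_px_q)=\delta_{ij}\delta_{pq}+\delta_{ip}\delta_{jq}
  +\delta_{iq}\delta_{jp}+(\eta-3)\,\delta_{ij}\delta_{jp}\delta_{pq}.
\]
Multiplying by $(A^TA)_{pq}$ and summing over $p,q$ gives $K=B+(\eta-3)D$. For
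Rademacher directions $\eta=1$, so $K\mleq B$. For a standard normal vector $z$
we have $\eta=3$ and $K=B$.

The spherical vector $\sqrt d\,z/\norm{z}$ is independent of $\norm{z}$, and
$\EE\norm{z}^4=d(d+2)$. Hence spherical directions have $K=\frac{d}{d+2}B$.
Rescaling the direction changes neither the iterates nor $M$, so the conclusions
for spherical directions also hold for normal ones.

We may thus apply Theorem~\ref{thm:refined} with $C=B/\gamma$. The eigenvalues of
$AB^{-1}A^T$ on $\rg(A)$ are $\sigma^2/(\norm{A}_F^2+2\sigma^2)$, where $\sigma$
runs through the positive singular values of $A$. This expression increases with
$\sigma$, which gives the first rate.

For coordinate directions $K=dD$, and we take $C=d\max_j\norm{a_j}^2I_d$.
\end{proof}

\begin{remark}[Comparison with the lower bounds on $M$ in~\cite{LST}]
For normal directions and $d\ge3$, \cite[Lemma~3.16]{LST} bounds the eigenvalues
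of $M$ from below by $\alpha_d/\norm{A}_F^2$, where
$\alpha_d=\Gamma(\frac d2)/\big(2\Gamma(\frac{d+1}2)\big)$. Since
$B\mleq3\norm{A}_F^2I_d$, Corollary~\ref{cor:examples} gives the same bound with
$(d+2)/(3d)$ in place of $\alpha_d$. This is stronger, by a factor of order
$\sqrt d$ for large $d$. Indeed,
\[
  \alpha_d\le\frac1{\sqrt{2(d-1)}}\le\frac{d+2}{3d}\qquad(d\ge3),
\]
where the first inequality follows from the logarithmic convexity of $\Gamma$ and
the second is equivalent to $2d^3-3d^2-8\ge0$.

For coordinate directions and $A$ without zero columns, $K^{-1}=(dD)^{-1}$ is the
value of $M$ found in~\cite[Lemma~3.18]{LST}. In this case the bound
$M\mgeq K^{-1}$ is an equality.
\end{remark}

\begin{thebibliography}{9}

\bibitem{DR}
{\sc M.~Derezi\'nski and E.~Rebrova}, {\em Sharp analysis of sketch-and-project
methods via a connection to randomized singular value decomposition},
arXiv:2208.09585.

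\bibitem{GR}
{\sc R.~M. Gower and P.~Richt\'arik}, {\em Randomized iterative methods for
linear systems}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~1660--1690.

\bibitem{LL}
{\sc D.~Leventhal and A.~S. Lewis}, {\em Randomized methods for linear
constraints: Convergence rates and conditioning}, Math. Oper. Res., 35 (2010),
pp.~641--654.

\bibitem{LST}
{\sc D.~A. Lorenz, F.~Schneppe, and L.~Tondji}, {\em Linearly convergent adjoint
free solution of least squares problems by random descent}, arXiv:2306.01946.

\bibitem{OPT}
{\sc G.~Omiya, P.-L. Poirion, and A.~Takeda}, {\em Randomized subspace gradient
descent without smoothness information: Adapting to matrix smoothness},
arXiv:2612.46709.

\bibitem{SMG}
{\sc S.~U. Stich, C.~L. M\"uller, and B.~G\"artner}, {\em Variable metric random
pursuit}, Math. Program., 156 (2016), pp.~549--579; arXiv:1210.5114.

\bibitem{SV}
{\sc T.~Strohmer and R.~Vershynin}, {\em A randomized Kaczmarz algorithm with
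exponential convergence}, J. Fourier Anal. Appl., 15 (2009), pp.~262--278.

\bibitem{Tri}
{\sc G.~Tripathi}, {\em A matrix extension of the Cauchy--Schwarz inequality},
Economics Letters, 63 (1999), pp.~1--3.

\bibitem{ZCHX}
{\sc Y.~Zeng, J.-F. Cai, D.~Han, and J.~Xie}, {\em Randomized conjugate gradient
least squares}, arXiv:2605.25034.

\end{thebibliography}
\end{document}
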